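# TESTING FOR OUTLIERS IN A HIDDEN FUNCTION WITH FEW RANDOM BITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f:[N]\to[M]$ be a hidden function with at most $\ell$ values. Its outliers are the values taken at most $k$ times. They can be found, together with their preimages, by $k\ell(k+\ell)\,\mathrm{polylog}(N,M)$ deterministic non-adaptive OR queries. The paper that proved this asked whether randomness helps against an adversary who tailors $f$ while answering, and how much randomness is needed. We determine the trade-off between random bits and queries up to two logarithmic factors, for error probability $1/3$, $k\ge2$, $\ell\ge4$ and $N,M\ge(k\ell)^6$. With $\log_2R$ bits the optimal number of queries is
$$k\ell\,\bigl(1+\ell/R+\min\{k,\,k\ell/R\}\bigr),$$
whether the adversary tailors $f$ or fixes it in advance. The curve has a plateau on which additional bits give no polynomial saving. If the bits are public and are drawn on only $h$ occasions, tailoring adds the term
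$$k\ell\cdot\min\Bigl\{k,\ \bigl(\ell^h/(kR^{h-1})\bigr)^{1/(2h-1)}\Bigr\}.$$
Hence, for every fixed $h$ and suitable parameters, spreading the same bits over $h+1$ draws instead of $h$ saves a polynomial factor, although no query depends on any answer. The lower bounds hold for arbitrary OR queries and decoders. The matching query systems are obtained by the probabilistic method.

## 1 INTRODUCTION

A non-adaptive testing procedure usually comes with one of two guarantees. A deterministic procedure works for all inputs, including those chosen with knowledge of the tests. A randomized procedure can be much shorter, but its analysis assumes that the input was fixed beforehand. Between the two lies an opponent who watches the tests arrive and postpones its decisions for as long as its earlier answers allow.

The paper *Testing for Outliers in a Hidden Function* (Anonymous), called *the HFO paper* below, introduced the problem of finding the rare values of a function by OR queries. It gives a deterministic query system (QS) of length $k\ell(k+\ell)\,\mathrm{polylog}(N,M)$ and states a lower bound $\Omega(\ell\min\{k^2\log_kN,N\})$. Its Appendix A proposes the opponent just described, and asks how the amount of randomness then affects the number of queries. It also asks how many false answers can be tolerated at no asymptotic cost. We answer both questions up to logarithmic factors, when the domain and codomain are polynomially large.

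The answer depends on the two-level structure of the problem. A frequent value can make every query that mentions it positive. The adversary can use such values to hide another value completely for a while, and choose its preimage only after seeing some of the coins.

### 1.1 THE PROBLEM OF TESTING FOR OUTLIERS WITH BOUNDED RANDOMNESS

Write $[N]=\{0,\dots,N-1\}$, and let $1\le k\le N$ and $2\le\ell\le M$. We identify a function with its graph. A function $f:[N]\to[M]$ is *admissible* if it has at most $\ell$ values. A value $y$ is *rare* if $|f^{-1}(y)|\le k$. The user has to output
$$\mathrm{Out}(f)=\{(x,f(x)) : f(x)\text{ is rare}\}.$$
A query is a set $Q\subseteq[N]\times[M]$. Its true answer is 1 if $Q\cap f\neq\emptyset$, and 0 otherwise.

An *$(R,h)$-system* consists of a decoder and a rooted tree with at most $R$ leaves and depth at most $h$. Every node holds a batch of queries, and every internal node holds a probability distribution on its children. The *length* is the largest number of queries on a root-to-leaf path. The adversary knows the whole system.

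The play starts at the root. The adversary sees the current node and answers its batch. Then a child is chosen at random, independently of all answers. We call this step a *draw*. Once a leaf has been answered, the decoder computes its output from the path and the answers. A user who tosses $b$ bits in $h$ draws has a $(2^b,h)$-system, and $R=1$ gives the deterministic systems.

Fix an integer $\alpha\ge0$, the number of permitted lies. A function *explains* the play if it is admissible and agrees with all but at most $\alpha$ answers.

- A *tailoring* adversary names $f$ at the end of the play.
- An *oblivious* adversary must fix $f$ before the play starts. It may still place its lies during the play.

Either adversary wins if $f$ explains the play and the output is not $\mathrm{Out}(f)$. Let $T_h(R)$ be the least length of an $(R,h)$-system against which every tailoring adversary wins with probability at most $1/3$. Define $T_{\rm obl}(R)$ in the same way for oblivious adversaries, with no bound on the depth. Clearly $T_{\rm obl}(R)\le T_h(R)$.

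### 1.2 OUR TECHNICAL CONTRIBUTION

For integers $R,h\ge1$ put
$$W(R)=1+\alpha+\frac{\ell}{R}+\min\Bigl\{k,\frac{k\ell}{R}\Bigr\},\qquad H_h(R)=\Bigl(\frac{\ell^h}{kR^{h-1}}\Bigr)^{\frac1{2h-1}},$$
$$W_h(R)=W(R)+\min\{k,H_h(R)\}.$$
Throughout this subsection we assume
$$k\ge2,\qquad \ell\ge4,\qquad N,M\ge(1+\alpha)(k\ell)^6. \tag{1}$$
Only the lower bounds need this assumption. Theorems 1 and 2 give, with absolute constants,
$$\Omega\bigl(k\ell\,W_h(R)\bigr)\ \le\ T_h(R)\ \le\ O\bigl(k\ell\,W_h(R)\cdot\min\{h,\log\ell\}\log(NM)\bigr),$$
and $T_{\rm obl}(R)=\Omega(k\ell\,W(R))$. We use $\tilde\Theta$ to hide the logarithmic factors.

**Bits versus queries.** If $h\ge\log_2\ell$, then
$$H_h(R)=(\ell/R)^{\frac{h-1}{2h-1}}(\ell/k)^{\frac1{2h-1}}\le2(1+\ell/R),\qquad\text{so}\qquad W_h(R)\le3W(R). \tag{2}$$
With this many draws, both adversaries therefore force $\tilde\Theta(k\ell\,W(R))$ queries. For $\alpha=0$ this is:

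| Range of $R$ | Number of queries, up to logarithms |
|---|---|
| $1\le R\le\ell/k$ | $k\ell^2/R$ |
| $\ell/k\le R\le\ell$ | $k^2\ell$ |
| $\ell\le R\le k\ell$ | $k^2\ell^2/R$ |
| $R\ge k\ell$ | $k\ell$ |

The table also holds for a user with $\log_2R$ *private* bits, facing a tailoring adversary who sees the queries one at a time. That adversary knows no more than ours, so the upper bound applies. The user's $R$ query sequences form a tree of depth one, so the oblivious lower bound applies as well.

**A hierarchy of draws.** Fix an integer $d\ge2$, and take $\alpha=0$, $\ell=k^d$, $N=M=(k\ell)^6$ and $R=k\ell$. Then
$$T_h(R)=\tilde\Theta\Bigl(k\ell\cdot k^{\min\{1,\,(d-h)/(2h-1)\}}\Bigr)\qquad(1\le h\le d).$$
So exactly $d$ draws are needed to reach length $\tilde\Theta(k\ell)$ with these bits. Taking $d=h+1$ separates $h$ draws from $h+1$. Rounds of adaptivity behave differently: two deterministic rounds already reach this length (Section 2.1).

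**Deterministic systems and lies.** At $R=1$ the complexity is $\tilde\Theta(k\ell(k+\ell+\alpha))$. In particular, the term $k\ell^2$ in the construction of the HFO paper is necessary, which its lower bound does not show. Up to logarithms, $k+\ell$ lies are free, and each further lie costs $k\ell$ queries.

### 1.3 WHY KNOWN TECHNIQUES ARE INSUFFICIENT

Trade-offs between randomness and cost go back at least to Krizanc et al. (1988). The generic lower bound runs all $R$ query sequences and takes a majority vote. It shows that randomness saves at most a factor $R$, so it cannot detect the plateau. The generic upper bound, due to Newman (1991), keeps a small sample of the seeds. It protects only against an input fixed in advance.

Randomized group testing against an adaptive adversary appears in Klonowski et al. (2022). Their adversary knows the entire query sequence when choosing the hidden set, so the sampled sequence must itself be universal. Gilbert et al. (2012) study adversaries with limited computation or information. For other problems, the kind or amount of randomness is known to matter against online opponents; see Chakrabarti & Stoeckl (2024) for streaming and Kelman et al. (2025) for property testing. Our adversary sees all past coins, as in the white-box model of Ajtai et al. (2022). We know of no earlier trade-off between randomness and queries for outlier testing.

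We borrow four ideas. The decoder is that of the HFO paper, with a threshold added for lies. Narrowing the candidates to a short list before resolving it comes from two-stage group testing (De Bonis et al., 2005; Indyk et al., 2010). Sampling values and arguments separately follows the cluster-aware selectors of Jurdziński et al. (2018); see also Jurdziński & Kowalski (2025). Concealing an item by covering its few tests one at a time is Bassalygo's argument (see D'yachkov & Rykov, 1982). Our new ingredient, in both bounds, is to count how many values the adversary can keep undecided at each node of the tree.

**Paper overview.** Section 2 constructs the query systems and Section 3 proves the lower bounds. Open directions and limitations are in Appendices A and B.

## 2 RANDOMIZED QS FOR HFO

**Main ideas of constructing queries and decoding feedback.** The answers at the root confine the image of $f$ to $2\ell$ values. For almost every pair of a value and a node, the answers at that node either show that the value is not rare or confine its preimage to $2k$ arguments. The batch at a leaf then resolves these short lists, unless they were chosen against that particular leaf.

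A value that escapes confinement at a node can receive a different list in each child. This multiplies the number of leaves that the adversary can attack. We therefore keep the degrees above the last level as small as the depth permits.

**Normalizing the parameters.** We may assume that $h\le\lceil\log_2\ell\rceil$, by (2). We may assume that $R\le k\ell^2$, because $W(k\ell^2)\le3+\alpha$, $H_h(k\ell^2)\le1$ for $h\ge2$, and $H_1$ does not depend on $R$. Finally, we round $R$ down to a power of two. These changes increase $W_h(R)$ by at most a constant factor.

> **Step 1:** *Setting parameters.* Let $w=\lceil32\,W_h(R)\rceil$ and $m=\lfloor\ell/(kw)\rfloor$.
>
> **Step 2:** *Defining the tree $\mathcal T$.* If $w\ge2k$ or $m=0$, take a root with $R$ children. Otherwise let $R_0$ be the power of two in $[8m,16m)$. Write $R_0$ as a product of $h-1$ powers of two, each at most $B=2R_0^{1/(h-1)}$. These are the numbers of children at depths $0,\dots,h-2$. Each of the $R_0$ nodes at depth $h-1$ gets $R/R_0$ children. All draws are uniform.
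>
> **Step 3:** *Choosing the queries.* Let $\lambda=4NM|\mathcal T|$, where $|\mathcal T|$ counts nodes. Put $\nu=64w\lceil\ln\lambda\rceil$ and $n=64k\ell\nu$. Give every node $n$ *rectangles* $X\times Y$, and give the root another $n$ *strips* $[N]\times Y$. Each argument enters each $X$ with probability $1/(4k)$, and each value enters each $Y$ with probability $1/(4\ell)$, all independently.
>
> **Output:** Any one outcome of Step 3 with the properties in Lemma 1. It is fixed once and made public.

Figure 1: Construction of an $(R,h)$-system.

> **Decode:** Let $V$ be the set of pairs that lie in at most $\alpha$ queries answered 0. Put $V_y=\{x:(x,y)\in V\}$.
>
> **Output:** All pairs $(x,y)\in V$ with $|V_y|\le k$.

Figure 2: Decoding algorithm.

To see that Step 2 is well defined, suppose $w<2k$. Then both minima in $W_h(R)$ are attained by their second arguments, so
$$w\ge32k\ell/R\qquad\text{and}\qquad w\ge32H_h(R). \tag{3}$$
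The first inequality gives $R>16\ell>R_0$. The second gives $m=0$ when $h=1$, since $H_1=\ell/k$.

**Theorem 1.** *Let $1\le k\le N$, $2\le\ell\le M$, $\alpha\ge0$ and $R,h\ge1$. Figures 1 and 2 give an $(R,h)$-system of length*
$$O\bigl(k\ell\,W_h(R)\cdot\min\{h,\log\ell\}\log(NM)\bigr)$$
*against which every tailoring adversary wins with probability at most $1/4$. The system tosses at most $\log_2R$ fair bits.*

*Proof.* **Useful notation.** Fix $L\subseteq[M]$ with $|L|\le2\ell$. The following notions are relative to $L$.

A *list* is a pair $(y,C)$ with $y\in L$, $C\subseteq[N]$ and $|C|\le2k$. A *request* $(v,y,C,x)$ consists of a node, a list and an element $x\in C$. A rectangle $X\times Y$ at $v$ *serves* this request if $X\cap C=\{x\}$ and $Y\cap L=\{y\}$. The request is *weak* if at most $2\alpha$ rectangles serve it.

Node $v$ is *blind* to $y$ if, for some $C$, at least $k$ requests $(v,y,C,x)$ are weak. A list $(y,C)$ *spoils* a leaf $u$ if some request $(u,y,C,x)$ is weak.

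**Lemma 1.** *With positive probability, the following hold for every $L$ with $|L|\le2\ell$.*

*(a) Fewer than $\ell$ values $y\in L$ have at most $2\alpha$ strips with $Y\cap L=\{y\}$.*

*(b) There are at most $m$ pairs $(y,v)$ with $v$ blind to $y$.*

*(c) Any $p$ lists together spoil at most $(\ell+kp)/w$ leaves.*

**Proof of Lemma 1.** A rectangle serves a given request at its node with probability at least $\frac1{8k}\cdot\frac1{8\ell}$. Consider $s$ requests such that no rectangle can serve two of them. The number of rectangles serving one of them is a sum of independent indicators with mean at least $s\nu$. If all the requests are weak, this sum is at most $2\alpha s\le s\nu/2$. By the Chernoff bound,
$$\Pr[\text{all } s \text{ requests are weak}]\le e^{-s\nu/8}\le\lambda^{-8sw}. \tag{4}$$
There are at most $\lambda^{2\ell}$ choices of $L$ and at most $\lambda^{2k}$ choices of $C$.

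For (a), fix $L$ and $\ell$ of its values. The expected number of strips for which $Y\cap L$ is one of these $\ell$ singletons is at least $n/8\ge\ell\nu$. So the bound in (4) applies with $s=\ell$. Hence (a) fails with probability at most $\lambda^{3\ell-8\ell w}\le1/\lambda$.

If (b) fails, then $m+1$ blind pairs give $s=k(m+1)$ weak requests, and $sw>\ell$. Two of these requests at the same node either have different values, or have the same list and different arguments. Thus (4) applies. The number of configurations is at most $\lambda^{2\ell+(3k+1)(m+1)}\le\lambda^{6sw}$, so the failure probability is at most $1/\lambda$.

If (c) fails, there are weak requests at $s$ distinct leaves that use $p$ distinct lists, where $1\le p\le s\le\lambda$ and $sw>\ell+kp$. For fixed $s$ and $p$, specify $L$, then the lists, and then the leaf, argument and list index of each request. This gives at most $\lambda^{2\ell+3kp+2s}\le\lambda^{5sw}$ configurations. By (4), summed over $s$ and $p$, the failure probability is at most $\lambda^2\lambda^{-3}$.

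The total is at most $3/\lambda<1$, which proves the lemma.

**Confining the image.** By averaging, it suffices to consider a deterministic adversary. Its answers at a node are then determined by that node. Let $L$ be the set of values that belong to $Y$ for at most $\alpha$ strips answered 0. This set is fixed before the first draw.

Suppose that $f$ explains some play; if none does, the adversary never wins. The image of $f$ lies in $L$. If $L$ contained $\ell$ further values, we could apply (a) to their union with the image. One of them would lie in more than $2\alpha$ strips with true answer 0, and so in more than $\alpha$ strips answered 0. This contradicts the definition of $L$. Hence $|L|\le2\ell$, and from now on we use Lemma 1 for this $L$.

For every explaining $f$ we have $f\subseteq V$, and $V_y=\emptyset$ for $y\notin L$. The output is therefore correct provided that
$$V_y=f^{-1}(y)\quad\text{for every rare } y\in L. \tag{5}$$
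We use the following observation.

$(*)$ Let $f$ explain a play through $v$, let $f^{-1}(y)\subseteq C$, and let $x\in C\setminus f^{-1}(y)$. If the request $(v,y,C,x)$ is not weak, then $(x,y)$ lies in more than $\alpha$ rectangles at $v$ answered 0.

Indeed, every serving rectangle contains $(x,y)$ and misses $f$.

**Correctness when $w\ge2k$.** Let $s$ be the number of leaves spoiled by at least one list. Choosing one such list for each of them, we get $s\le(\ell+ks)/w$ from (c). Thus $s\le2\ell/w\le R/16$. At any other leaf, $(*)$ with $C=f^{-1}(y)\cup\{x\}$ gives (5).

**Correctness when $w<2k$.** For $y\in L$ and an internal node $v$, let $C(y,v)$ be the set of arguments $x$ such that $(x,y)$ lies in at most $\alpha$ rectangles at $v$ answered 0. If $f$ explains a play through $v$, then
$$f^{-1}(y)\subseteq V_y\subseteq C(y,v).$$
If moreover $y$ is rare and $v$ is not blind to $y$, then $|C(y,v)|<2k$. Otherwise, form $C$ from $f^{-1}(y)$ and $k$ other elements of $C(y,v)$. By $(*)$, the requests of these $k$ elements would all be weak.

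Call $(y,v)$ *first* if $v$ is an internal node that is not blind to $y$, while all its proper ancestors are. Let $\mathcal C$ consist of the lists $(y,C(y,v))$ over first pairs with $|C(y,v)|\le2k$. At most $2\ell$ first pairs involve the root. Every other first pair arises from a blind pair at the parent, and that parent has at most $B$ children. So $|\mathcal C|\le2\ell+Bm$. Here and below, terms containing $m$ are omitted when $m=0$.

Suppose that the final leaf is not spoiled by $\mathcal C$ and that its parent is blind to no value. Each rare $y\in L$ then has a first pair on the path, and its list belongs to $\mathcal C$. Applying $(*)$ to that list at the leaf gives (5).

By (b) and (c), the adversary thus wins with probability at most
$$\frac m{R_0}+\frac{\ell+k(2\ell+Bm)}{wR}\ \le\ \frac18+\frac3{32}+32\cdot\frac{k\,m^{h/(h-1)}}{wR},$$
where we used (3) and $B\le32m^{1/(h-1)}$. Since $m\le\ell/(kw)$, (3) also gives
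$$\Bigl(\frac{k\,m^{h/(h-1)}}{wR}\Bigr)^{h-1}\le\Bigl(\frac{H_h(R)}w\Bigr)^{2h-1}\le32^{-2(h-1)}.$$
The winning probability is therefore at most $\frac18+\frac3{32}+\frac1{32}=\frac14$.

**Number of queries.** A path holds at most $(h+2)n$ queries. After normalization $|\mathcal T|\le(h+1)k\ell^2$, so $\ln\lambda=O(\log(NM))$. All degrees are powers of two, so the draws use $\log_2R$ fair bits. $\square$

### 2.1 REPLACING THE DRAWS BY A SECOND ADAPTIVE ROUND

**Proposition 1.** *Let $\alpha=0$. If a second batch may depend on the answers to the first, then $O(k\ell\log(NM))$ deterministic queries suffice.*

*Proof.* The proof of Lemma 1 works for any tree and any integer $w\ge1+\alpha$. Use a single node with $w=1$ as the first batch. The answers determine $L$, and hence the at most $\ell/k$ values to which this node $v$ is blind.

Any other $y\in L$ either has $|C(y,v)|\ge2k$ and is not rare, or is resolved by fewer than $2k$ singleton queries.

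For each blind value $y$, ask the queries $X\times\{y\}$, where $X$ runs over a $k$-disjunct family. In such a family, each element is contained in a set that avoids any prescribed $k$ or fewer other elements, and $O(k^2\log(2N))$ sets suffice (Porat & Rothschild, 2011). The arguments lying in no negative query form exactly $f^{-1}(y)$ if $y$ is rare, and number more than $k$ otherwise. The second batch has $O(k\ell\log(2N))$ queries in total. $\square$

## 3 LOWER BOUND ON THE LENGTH OF ANY RANDOMIZED QS FOR HFO

**Theorem 2.** *Let $k\ge2$, $\ell\ge4$, $\alpha\ge0$ and $N,M\ge(1+\alpha)(k\ell)^6$. For all $R,h\ge1$,*
$$T_{\rm obl}(R)=\Omega\bigl(k\ell\,W(R)\bigr)\qquad\text{and}\qquad T_h(R)=\Omega\bigl(k\ell\,W_h(R)\bigr),$$
*with absolute constants.*

At each node, the adversary will hide a number of values proportional to the probability of visiting that node. In a shallow tree some draw must discard most of the remaining leaves. Immediately after that draw, the values still hidden suffice to attack all the likely leaves that are left.

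*Proof.* Put $a=\lfloor k/2\rfloor\ge k/3$, $c=\lfloor\ell/4\rfloor\ge\ell/7$ and $\gamma=10^{-4}$. Consider a system of length at most $t=acw$, where $w>0$ is real. We give an adversary who wins with probability at least $0.48$ in each of these cases:

- **(I)** $1\le w\le\gamma\min\{k,H_h(R)\}$, $R>\ell$, and the depth is at most $h$;
- **(II)** $1\le w\le\gamma\min\{k,k\ell/R\}$;
- **(III)** $1\le w\le\gamma\ell/R$;
- **(IV)** $w\le\gamma(1+\alpha)$.

In cases (II)–(IV) the adversary is oblivious.

This suffices for the theorem. By (IV), a correct system has length more than $\gamma ac(1+\alpha)$. Let $U$ be one of the other three summands of $W_h(R)$. If $\gamma U\ge1$, the corresponding case gives length more than $\gamma acU$. If $\gamma U<1$, then (IV) gives length more than $\gamma^2acU$. For $R\le\ell$, case (I) is not needed, because the summand in (II) is then $k$.

**Useful notation.** Let $\mu(v)$ be the probability of visiting $v$, and let $t_v$ be the size of its batch. Then
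$$\sum_v\mu(v)t_v\le t. \tag{6}$$
Let $\mathcal Q(u)$ denote the queries on the path to leaf $u$. The *section* of a query $Q$ at $y$ is $Q[y]=\{x:(x,y)\in Q\}$. It is *thick* if it has more than $D=2ac+c^2$ elements, and *thin* otherwise. A query is *narrow* if it has at most $c$ thick sections.

For a partial function $P$, let $\overline P$ be its extension by the value 0. In any play the adversary will assign or reserve at most $D$ arguments. Hence every set of more than $D$ arguments contains a *free* one.

**The adversary's random choices.** The adversary samples the following, independently and uniformly:

- values $y_1,\dots,y_c$ and $y'_1,\dots,y'_c$;
- arguments $x_{ij}$ for $1\le i\le c$ and $1\le j\le a$;
- an argument $z_u$ and a bit $\xi_u$ for every leaf $u$.

Let $G=\{(x_{ij},y_i):i\le c,\ j\le a\}$. Certain leaves $u$ will receive an index $i(u)$ that does not depend on these choices. The pair $(z_u,y_{i(u)})$ is the *target* of $u$. Define
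$$\mathcal S(u)=\{Q\in\mathcal Q(u): (z_u,y_{i(u)})\in Q,\ Q\cap G=\emptyset\}.$$

**Claim 1.** $\mathbb E\,|\mathcal S(u)|\le w$.

Fix $Q\in\mathcal Q(u)$. Put $\pi_y=|Q[y]|/N$ and $\beta=\mathbb E_y(1-\pi_y)^a$, with $y$ uniform. Since $a\pi(1-\pi)^a\le1-(1-\pi)^a$ on $[0,1]$,
$$\Pr[Q\in\mathcal S(u)]=\beta^{c-1}\,\mathbb E_y\bigl[\pi_y(1-\pi_y)^a\bigr]\le\frac{\beta^{c-1}(1-\beta)}a\le\frac1{ac}.$$
Summing over $Q$ proves the claim.

**Choosing the moment of attack in cases (I) and (II).** Let $g=\lfloor a/(101w)\rfloor$. Since $w\le\gamma k$, we have $g\ge1$ and $g\ge k/(606w)$.

In case (II) put $m=0$. In case (I) put $m=\lfloor c/(100aw)\rfloor$. In that case $H_h(R)\ge1$ and $R>\ell$, so $H_h(R)\le H_h(R)^{2h-1}\le\ell/k$. Hence $w\le\gamma\ell/k$, which gives $m\ge1$ and $m\ge\ell/(700kw)$. In both cases $m\le c$ and $mt\le c^2/100$.

Call a leaf *likely* if $\mu(u)\ge1/(100R)$. Put $\kappa(v)=c$ for the root, and $\kappa(v)=\lfloor m\mu(v')\rfloor$ for a node with parent $v'$. Call $v$ *ripe* if its subtree has at most $g\kappa(v)$ likely leaves.

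**Claim 2.** Every root-to-leaf path contains a ripe node. In case (II) the root is ripe.

In case (II), $gc\ge k\ell/(4242w)\ge R$.

In case (I), put $\rho=10^8Rw^2/\ell\ge1$. The bounds on $g$ and $m$ give $\rho\ge200R/(gm)$ and
$$\frac{\rho^{h-1}}m\le700\cdot10^{8(h-1)}\Bigl(\frac w{H_h(R)}\Bigr)^{2h-1}\le700\gamma<1. \tag{7}$$
Suppose that a root-to-leaf path $v_0,\dots,v_J$ has no ripe node. Then $1\le J\le h$, since a root that is a leaf is ripe.

We show by induction that $\mu(v_j)\ge\rho^{-j}$. This is clear for $j=0$. If it holds for some $j<J$, then $m\mu(v_j)\ge1$ by (7), so
$$\kappa(v_{j+1})\ge\max\{1,\ m\mu(v_j)/2\}.$$
The subtree of $v_{j+1}$ has at most $100R\mu(v_{j+1})$ likely leaves. As this node is not ripe, $100R\mu(v_{j+1})>gm\mu(v_j)/2$. Thus $\mu(v_{j+1})\ge\mu(v_j)/\rho$, completing the induction.

Taking $j=J-1$ gives $\kappa(v_J)\ge1$. So the leaf $v_J$ is ripe, a contradiction. This proves the claim.

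The first ripe node on a path is its *attack node*. For each attack node $v$, assign indices $i(u)\in\{1,\dots,\kappa(v)\}$ to the likely leaves in its subtree, using each index at most $g$ times. There are at most $gc\le ac$ such leaves.

**Hiding values before the play.** A query $Q$ at node $v$ is *dangerous* if $Q[y_i]$ is thick for some $i\le m\mu(v)$. It is *exposed* if, in addition, every $Q[y'_j]$ is thin. All dangerous queries belong to the collection $\mathcal U$ of queries at nodes with $m\mu(v)\ge1$. By (6), $|\mathcal U|\le mt\le c^2$.

Suppose that a fraction $q$ of the sections of $Q$ are thick. For a fixed $i$, the probability that $Q[y_i]$ is thick and every $Q[y'_j]$ is thin equals $q(1-q)^c\le1/c$. By (6), the expected number of exposed queries is at most $mt/c\le c/100$. So with probability at least $0.99$ there are at most $c$ of them.

The adversary gives up if there are more, or if one of these events occurs:

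- **(E1)** two of the values $0,y_1,\dots,y_c,y'_1,\dots,y'_c$ coincide, or two of the arguments $x_{ij}$ coincide;
- **(E2)** some narrow query in $\mathcal U$ has a thick section at some $y_i$.

Otherwise it extends $G$ by one pair from each dangerous query, always using a free argument. If the query is not exposed, the pair has a value $y'_j$ whose section is thick. If the query is exposed, it is not narrow, so it has a thick section at a value outside $\{y_1,\dots,y_c\}$, and the pair has that value.

Call the resulting partial function $P$. It is chosen without looking at any $z_u$ or $\xi_u$. It has at most $ac+c^2$ pairs and at most $3c$ values, and it takes each $y_i$ exactly $a$ times. The adversary answers according to $\overline P$ at all nodes before the attack node.

**The attack.** Let $v$ be the attack node reached. Let $F$ be the union of all thin sections $Q[y]$, where $Q$ was asked before $v$ and $y\in\{0,y_1,\dots,y_c\}$. Then $|F|\le(c+1)tD$.

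For each likely leaf $u$ in the subtree of $v$, let $E_u$ be the union of $F$, the domain of $P$, and those sets
$$Q[y]\setminus F\qquad\bigl(Q\in\mathcal Q(u),\ y\in\{0,y_{i(u)}\}\bigr)$$
that have at most $D$ elements. Thus $|E_u|\le((c+3)t+1)D$. The adversary gives up on the event:

- **(E3)** two of these leaves have the same $z_u$, or one of them has $z_u\in E_u$.

Otherwise it reserves these arguments $z_u$. For each of these leaves, every $Q\in\mathcal Q(u)$ and each $y\in\{0,y_{i(u)}\}$,
$$z_u\in Q[y]\quad\Longrightarrow\quad|Q[y]\setminus F|>D. \tag{8}$$
The adversary now does two things for each of these leaves $u$.

1. If $|\mathcal S(u)|\le100w$, it *covers* every $Q\in\mathcal S(u)$ by adding a pair $(x,y_{i(u)})\in Q$ with $x\notin F$ free. This is possible by (8), and is done without looking at the bits.
2. If $\xi_u=1$, it adds the target of $u$.

Let $f$ be the result, extended by 0. All remaining queries are answered according to $f$.

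Each $y_i$ gains at most $101wg\le a$ assigned or reserved arguments. So it stays rare, and the total of $D$ arguments is respected. The function has at most $3c+1\le\ell$ values, so it is admissible.

**Consistency with earlier answers.** Passing from $\overline P$ to $f$ moves some arguments $x\notin F$ from the value 0 to values $y_i$ with $i\le\kappa(v)$. Let $Q$ be a query asked before $v$, and let $x$ be such an argument.

If $(x,0)\in Q$, then $Q[0]$ is thick. It contains an argument that is never used, so $Q$ is positive for both functions.

If $(x,y_i)\in Q$, then $Q[y_i]$ is thick. Since $\mu$ does not increase along a path, $Q$ is dangerous. It meets $P$, so it is again positive for both functions.

No other earlier query is affected. Thus all the answers of the play are true for $f$.

**Concluding cases (I) and (II).** Suppose that the adversary has not given up, and that the play ends at a likely leaf $u$ with $|\mathcal S(u)|\le100w$. This event does not depend on the bits.

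Flipping $\xi_u$ changes only $f(z_u)$, between $0$ and $y_{i(u)}$. A query in $\mathcal Q(u)$ that contains $(z_u,0)$ is positive either way, by (8). A query in $\mathcal Q(u)$ that contains the target meets $G$ or has been covered. So flipping $\xi_u$ changes no answer. But the target belongs to $\mathrm{Out}(f)$ exactly when $\xi_u=1$. Given the event, the user therefore errs with probability at least $1/2$.

It remains to bound the probability of the event. The path is independent of the adversary's choices. For a fixed path, one of (E1)–(E3) occurs with probability at most
$$\frac{(2c+1)^2+c^2|\mathcal U|}{M}+\frac{2(ac)^2+ac\,((c+3)t+1)D}{N}<0.01. \tag{9}$$
The inequality follows from (1) and the estimates
$$|\mathcal U|\le ac^2,\qquad ac\le k\ell/8,\qquad D\le k\ell^2/8,\qquad (c+3)t+1\le(1+\alpha)k^2\ell^3.$$
The last of these holds in all four cases, as $w\le\gamma(1+\alpha)k\ell$.

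Three other failures are possible: too many exposed queries, an unlikely leaf, and $|\mathcal S(u)|>100w$. Each has probability at most $0.01$, the last by Claim 1. So the adversary wins with probability at least $0.96/2=0.48$. In case (II) the attack takes place at the root, so the adversary is oblivious.

**Case (III).** Here $100wR\le\ell/100\le c$, and in particular $R\le c$. Take $P=G$, attack at the root, and give all the leaves targets, with distinct indices. In (E2), let $\mathcal U$ consist of all queries in the tree, so that $|\mathcal U|\le Rt\le ac^2$.

The covering step changes as follows. By (8), every $Q\in\mathcal S(u)$ has a thick section at $y_{i(u)}$, so it is not narrow. Cover it by a pair whose value lies outside $\{y_1,\dots,y_c\}$.

At most $100wR\le c$ covering pairs are added. Thus $f$ is admissible, each $y_i$ is taken at most $a+1\le k$ times, and at most $ac+2c\le D$ arguments are used. The concluding argument, including (9), applies unchanged.

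**Case (IV).** Take $P=G$ and $F=\emptyset$. Let all leaves share one target $(z,y_1)$ and one bit. The bit selects $f$ from $\overline G$ and $\overline{G\cup\{(z,y_1)\}}$. The adversary always answers according to $\overline G$.

Fix the final leaf $u$. By (9), with probability at least $0.99$ the event (E1) does not occur and $z\notin E_u$. The true answers of the two functions then differ only on $\mathcal S(u)$. By Claim 1,
$$\Pr[|\mathcal S(u)|>\alpha]\le w/(1+\alpha)\le\gamma.$$
So with probability at least $0.98$, both functions explain the play and require different outputs. The user errs with probability at least $0.49$. $\square$

## REFERENCES

M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff and S. Zhou. The white-box adversarial data stream model. *PODS*, 2022.

Anonymous. Testing for outliers in a hidden function. Manuscript.

A. Chakrabarti and M. Stoeckl. Finding missing items requires strong forms of randomness. *CCC*, 2024. arXiv:2310.03634.

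A. De Bonis, L. Gąsieniec and U. Vaccaro. Optimal two-stage algorithms for group testing problems. *SIAM J. Comput.*, 34(5), 2005.

A. G. D'yachkov and V. V. Rykov. Bounds on the length of disjunctive codes. *Problems of Information Transmission*, 18(3), 1982.

A. C. Gilbert, B. Hemenway, A. Rudra, M. J. Strauss and M. Wootters. Recovering simple signals. *ITA*, 2012.

P. Indyk, H. Q. Ngo and A. Rudra. Efficiently decodable non-adaptive group testing. *SODA*, 2010.

T. Jurdziński and D. R. Kowalski. Searching for and avoiding hidden sets using queries with local feedback. *AAAI*, 2025.

T. Jurdziński, D. R. Kowalski, M. Różański and G. Stachowiak. Deterministic digital clustering of wireless ad hoc networks. *PODC*, 2018.

E. Kelman, E. Linder and S. Raskhodnikova. Online versus offline adversaries in property testing. *ITCS*, 2025. arXiv:2411.18617.

M. Klonowski, D. R. Kowalski and D. Pająk. Generalized framework for group testing: queries, feedbacks and adversaries. *Theoret. Comput. Sci.*, 2022. arXiv:2112.01340.

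D. Krizanc, D. Peleg and E. Upfal. A time-randomness tradeoff for oblivious routing. *STOC*, 1988.

I. Newman. Private vs. common random bits in communication complexity. *Inform. Process. Lett.*, 39(2), 1991.

E. Porat and A. Rothschild. Explicit nonadaptive combinatorial group testing schemes. *IEEE Trans. Inform. Theory*, 57(12), 2011.

# APPENDIX

## A DISCUSSION AND OPEN DIRECTIONS

Each summand of $W_h(R)$ corresponds to one way of concealing an outlier. The adversary can lie, cover the relevant queries with other values, or cover them with the outlier's own value. It can also delay the last of these until some coins are known. Theorem 1 shows that, up to logarithms, no other strategy forces more queries. The plateau arises because each rare value has its own allowance of $k$ arguments, so different values can attack different leaves at no cost to one another.

**Complexity gaps.** Under (1), the bounds differ by $O(\log(NM))$ for fixed $h$, and by $O(\log\ell\log(NM))$ in general. We do not know whether the factor $\min\{h,\log\ell\}$ can be removed.

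**Explicit systems.** Can a tree with the properties of Lemma 1 be built deterministically in polynomial time? The system of the HFO paper is explicit, but it covers only $R=1$.

## B LIMITATIONS

**Large domain and codomain.** We have not optimized the exponent 6 in (1), but some lower bound on $N$ is necessary. For $\alpha=0$, asking for each bit of each $f(x)$ recovers the whole function with $N\lceil\log_2M\rceil$ queries. The same observation, with $k=\sqrt N$ and $M=\ell$, shows that the lower bound stated in the HFO paper also needs a restriction on its parameters. Our proofs do not use that bound.

**Measure of randomness.** We count the possible outcomes of the coins tossed during the play, rather than their Shannon entropy. The tree is a fixed public object, and the cost of finding it is not counted.

**Public draws.** The hierarchy in $h$ assumes that the adversary learns each draw when it is made. A user who can keep a seed secret can reveal it gradually and attain the trade-off given by $W(R)$.
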